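# The Sensitivity of Multiclass First-Come, First-Served Waitlists to Uncertain Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurately cumulative demand and supply determine waits in a multiclass first-come, first-served waitlist without abandonment. We compare two inputs of at most $n$ arrivals whose cumulative counts differ by at most $\varepsilon$, and we measure the resulting error in queue positions. With one class, the error is $O(\varepsilon)$. We show that on a connected compatibility graph it is governed by the graph's tropical rank $r$. In a closed waitlist, the worst-case error has exact order $\varepsilon^{1/h}n^{1-1/h}$ with $h=\lceil r/2\rceil$ whenever $r$ is odd or the graph is triangular. Otherwise it lies between the orders given by $h=r/2$ and $h=r/2+1$. In an open waitlist with perishable resources, $h=r$ gives an upper bound on every graph, and this bound is attained for quality hierarchies and for blood-type compatibility. Consequently, every input process with a continuous fluid limit produces an output with a fluid limit. Our worst cases are nonstationary: we also prove a linear bound for closed waitlists with constant nominal service rates and an approximately known order.

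**Keywords:** queuing theory • robust optimization • bipartite matching • reflection map • tropical rank

## 1. Introduction

In this paper, we study how errors in the description of demand and supply affect waits in systems that allocate several types of resources first-come, first-served (FCFS). Waitlists for deceased-donor kidneys and public housing are the standard examples.

Robust queuing theory describes uncertainty through bounds on cumulative quantities. For one class, Lindley's recursion justifies this choice: an error of $\varepsilon$ in the cumulative input causes an error of order $\varepsilon$ in the output, over any horizon. Bandi, Trichakis, and Vayanos (2019) extended the robust approach to multiclass waitlists, motivated by systems that are transient, overloaded, and nonstationary. They observed that Lindley's recursion no longer applies and replaced it with an assignment formulation.

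This leaves a basic question. Do cumulative counts still determine waits when there are several classes, and how accurately? Two nearby inputs may order their arrivals differently throughout the horizon, and every such difference can redirect a resource. It is not evident that the accumulated effect is even sublinear.

We show that it is sublinear on every graph, but that it can grow polynomially with the horizon. The exponent is governed by the size $r$ of the largest triangular pattern in the compatibility matrix.

1. For closed waitlists on any connected graph, we prove upper and lower bounds that coincide for odd $r$ and differ by one step for even $r$. If arrivals are only reordered locally, the roles of the parities are exchanged (Theorem 1).
2. For triangular graphs, which include the hierarchical systems of Bandi et al. (2019), we determine both exponents exactly (Theorem 2).
3. For open waitlists, the map from inputs to service counts is Hölder continuous of order $1/r$. This order is exact for a family of graphs that includes hierarchies and blood-type compatibility (Theorem 3).
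4. For closed waitlists with constant nominal service rates and an approximately known order, the error in waits is linear in the uncertainty (Theorem 4).

Consider, for instance, a waitlist with five kidney quality tiers. Input errors of the central-limit size $\sqrt n$ cause a worst-case error of order $n^{5/6}$ positions if the list is closed and $n^{9/10}$ if it is open.

### 1.1. Literature Review

**1.1.1. Robust Queuing Theory.** Bandi et al. (2015) and Whitt and You (2018) analyze single-class queues through Lindley's recursion. Bandi et al. (2019) compute worst-case multiclass clearing times under constant nominal rates, upper bounds on completion times, and an unconstrained order of customers. We study deviations from an arbitrary nominal input, so our lower bounds do not conflict with their guarantees.

**1.1.2. FCFS Bipartite Matching.** Caldentey et al. (2009), Adan and Weiss (2012), and Adan et al. (2018) develop the theory for i.i.d. types. Weiss (2019) treats perishable resources. Fluid models appear in Talreja and Whitt (2008), Nov et al. (2016), and Ding et al. (2021).

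The closest pathwise tool is that inserting one arrival changes a greedy matching along one alternating path (Karp et al. 1990; Adan et al. 2018, proof of Lemma 3). It bounds the error by the number of displaced arrivals, which can be of order $n$ even when $\varepsilon$ is constant. We also use alternating paths, but we bound how many of them can coexist. To our knowledge, no modulus of continuity in the cumulative counts was known for general graphs.

**1.1.3. Continuity of Queuing Maps.** Lipschitz bounds are known for classes of reflection maps (Dupuis and Ishii 1991) and for deviations of Max-Weight networks from their fluid solutions (Sharifnassab et al. 2020). The two regulators of the two-sided reflection map are a known example of continuity without a Lipschitz bound (Whitt 2002, Section 14.8). Our Theorem 4 adapts the subset invariant used for the carpool problem (Fagin and Williams 1983, Coppersmith et al. 2011).

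### 1.2. Notation

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that depends only on the numbers of classes and servers, and $f\asymp g$ if also $g\lesssim f$. The $i$th unit vector is $e_i$, and $i^q$ denotes $q$ consecutive copies of the symbol $i$. We set
$$\omega_h=\omega_h(n,\varepsilon):=\varepsilon^{1/h}n^{1-1/h}.$$

## 2. Model

There are $K$ customer classes and $M$ servers. We write $i\sim j$ if server $j$ can serve class $i$, and we assume that the resulting bipartite graph $G$ is connected. A *kind* is a class or a server.

An *input* $x$ is a finite collection of timed arrivals. Each arrival is a customer of some class or a service *epoch* of some server, such as the procurement of a kidney. No two customers arrive simultaneously, and no two epochs coincide. At an epoch, the earliest compatible waiting customer is served and leaves; a customer arriving at that instant counts as waiting. If there is no such customer, the epoch is lost. Customers do not abandon.

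An input is *closed* if all customers arrive before time $0$ and all epochs occur after it. This is the model of Bandi et al. (2019). When inputs are unrestricted, we call the system *open*.

Let $A_i(t)$, $N_j(t)$, and $D_i(t)$ count the $i$-customers that have arrived, the epochs of server $j$, and the $i$-customers served, by time $t$. The $k$th $i$-customer is served at time
$$W_i(k):=\inf\{t:D_i(t)\ge k\}\in[-\infty,\infty].$$

## 3. Sensitivity of Closed Multiclass Systems

### 3.1. Our Model of Uncertainty

For two inputs $x$ and $x'$, define
$$d(x,x'):=\sup_t\big(\|A(t)-A'(t)\|_1+\|N(t)-N'(t)\|_1\big),\qquad E(x,x'):=\sup_t\|D(t)-D'(t)\|_1 .$$
The second quantity measures the error in waits in units of queue positions. If $E(x,x')\le E$ for an integer $E$, then
$$W_i'(k-E)\le W_i(k)\le W_i'(k+E)\qquad\text{for all }i,k.\tag{1}$$
Conversely, (1) implies $E(x,x')\le KE$.

We also consider pure timing uncertainty. Suppose that $x$ and $x'$ have equally many arrivals of each kind. Pair the $k$th arrival of each kind in $x$ with the $k$th in $x'$, and consider the closed interval between their two times. The inputs are *$\varepsilon$-local* if each such interval meets at most $\varepsilon$ of the intervals, itself included. This implies $d(x,x')\le\varepsilon$. It holds, for example, if paired times differ by at most $\delta$ and every window of length $4\delta$ contains at most $\varepsilon$ arrivals of $x$.

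Throughout, $2\le\varepsilon\le n$ are integers. Among pairs of inputs with at most $n$ arrivals each, we denote the largest value of $E(x,x')$ by

- $\Delta(n,\varepsilon)$, for closed inputs with $d(x,x')\le\varepsilon$;
- $\Delta^{\rm loc}(n,\varepsilon)$, for closed $\varepsilon$-local inputs;
- $\Delta^{\rm open}(n,\varepsilon)$, for arbitrary inputs with $d(x,x')\le\varepsilon$.

**Example 1.** Server $a$ serves class 1, server $b$ serves class 2, and server $f$ serves both. We run two systems with the same customers. Suppose that system 1 holds just $k$ customers of class 1, and system 2 just $k$ customers of class 2.

- Append the customers $1^{k+1}2^k$. Give both systems the epochs $b^kf^k$, and then give system 2 one more $f$.
- Append $2^{k+1}1^{k+1}$. Give both systems $a^{k+1}f^k$, and then give system 1 one more $f$.

The original situation recurs with $k+1$ in place of $k$. No epoch is lost, so all customers could have been present at time $0$. Starting from $k=0$, we obtain closed inputs with $d=1$ and $E\gtrsim\sqrt n$.

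### 3.2. Main Result

A *ladder* is a sequence of class–server pairs $(i_1,j_1),\dots,(i_p,j_p)$, called *rungs*, such that
$$i_a\sim j_a\ \text{ for all }a,\qquad i_a\not\sim j_b\ \text{ for all }a<b .$$
The *rank* $r$ of $G$ is the length of a longest ladder. Reversing a ladder shows that the rank is symmetric in classes and servers. It equals the size of a largest uniquely restricted matching (Golumbic et al. 2001). It is also the tropical rank of the matrix with entry 0 for compatible pairs and 1 otherwise (Develin et al. 2005, Proposition 4.3).

**Theorem 1.** *For every connected compatibility graph of rank $r\ge2$,*
$$\omega_{\lceil r/2\rceil}\lesssim\Delta\lesssim\omega_{\lfloor r/2\rfloor+1},\qquad\quad \omega_{\lfloor r/2\rfloor}\lesssim\Delta^{\rm loc}\lesssim\omega_{\lceil r/2\rceil}.$$
*In particular, $\Delta\asymp\omega_{(r+1)/2}$ for odd $r$, and $\Delta^{\rm loc}\asymp\omega_{r/2}$ for even $r$. The lower bounds hold even if only the epochs are perturbed.*

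All proofs are in the appendix. By (1), a single simulation of a nominal input bounds the waits under all inputs within distance $\varepsilon$ of it, up to $\Delta$ positions.

The factor of two has a simple source. A lasting disagreement between two systems involves a customer served only in the first and another served only in the second. These two customers occupy two rungs of a ladder, so new disagreements must develop in a subgraph of rank at most $r-2$. Conversely, two spare rungs suffice to collect and amplify the disagreements produced by a smaller graph.

For even $r$, the rank alone does not determine $\Delta$. Theorem 2 below attains the lower bound, and the following graphs attain the upper bound.

**Proposition 1.** *If $G$ is a path with $r$ classes and $r+1$ servers, and $r$ is even, then $\Delta\asymp\omega_{r/2+1}$.*

## 4. Hierarchical and Triangular Service Systems

We call $G$ *triangular* if $K=M=r$. A partial order $\preceq$ yields such a graph when $i\sim j$ means $j\preceq i$. Total orders give the hierarchical systems of Bandi et al. (2019). ABO blood-type compatibility is another partial order, and so is its product with a quality hierarchy.

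**Theorem 2.** *For every connected triangular graph with $r\ge2$,*
$$\Delta\asymp\omega_{\lceil r/2\rceil},\qquad \Delta^{\rm loc}\asymp\omega_{\lfloor r/2\rfloor}.$$

Thus the single-class bound $\Delta^{\rm loc}\lesssim\varepsilon$ holds for hierarchies with up to three tiers and fails for all larger ones.

## 5. Open Systems

We now allow customers to keep arriving while unused resources perish. A ladder is *linked* if every server in it except the last is compatible with the class of some later rung. Hierarchies have a linked ladder of length $r$, as does every partial order with a greatest element.

**Theorem 3.** *For every connected compatibility graph, $\Delta^{\rm open}\lesssim\omega_r$. If the graph has a linked ladder of length $r$, then $\Delta^{\rm open}\asymp\omega_r$.*

**Table 1.** The value of $h$ for which the worst-case error has exact order $\omega_h$.

| System | Closed, local | Closed | Open |
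|---|---|---|---|
| Two quality tiers | 1 | 1 | 2 |
| Five quality tiers | 2 | 3 | 5 |
| ABO blood types | 2 | 2 | 4 |
| ABO with five tiers | 10 | 10 | 20 |

**Corollary 1.** *A connected graph satisfies $\Delta^{\rm open}\lesssim\varepsilon$ if and only if it is complete bipartite.*

Theorem 3 also yields a multiclass counterpart of the reflection map. Identify an input on $(0,T]$ with its counting functions $(A,N)$, and let $\|\cdot\|$ be the supremum over $[0,T]$ of the $\ell^1$ norm. A *fluid input* is a continuous nondecreasing function $\bar x:[0,T]\to\mathbb R^{K+M}$ with $\bar x(0)=0$.

**Corollary 2.** *There is a map $\Phi$ on fluid inputs with the following property. For every input $x$ on $(0,T]$, positive integer $s$, and fluid input $\bar x$ with $\|x/s\|,\|\bar x\|\le B$,*
$$\|D/s-\Phi(\bar x)\|\lesssim B^{1-1/r}\big(\|x/s-\bar x\|+1/s\big)^{1/r}.$$
*Hence, if random inputs satisfy $\|x^s/s-\bar x\|\to0$ in probability, their outputs satisfy $\|D^s/s-\Phi(\bar x)\|\to0$ in probability.*

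No independence, stationarity, stability, or resource pooling is required.

## 6. Systems with Constant Service Rates

Our lower bounds use bursts in both demand and supply. With constant nominal service rates, as in the case study of Bandi et al. (2019), a linear bound holds, and it can be stated directly in units of time.

**Theorem 4.** *Consider two closed inputs with the same $n$ customers. Suppose that each customer changes order with at most $b$ others. Suppose also that, in both inputs, each server $j$ has $n$ epochs, the $\ell$th of which lies within $\delta$ of $\ell/\mu_j$, where $\mu_j>0$. Then the two waits of every customer differ by at most*
$$\frac{\sum_j\mu_j}{\mu_{\min}}\left(4\delta+\frac{b+2}{\mu_{\min}}\right),\qquad \mu_{\min}:=\min_j\mu_j .$$

For fixed rates and $\delta,b=O(\sqrt n)$, waits are therefore determined to within $O(\sqrt n)$ on every graph.

## 7. Conclusions

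Cumulative counts determine the service counts of every multiclass FCFS waitlist without abandonment, up to a Hölder error. This supports uncertainty sets built on cumulative quantities. For nonstationary inputs, however, the required safety margin can be polynomially larger than the uncertainty itself, with an exponent governed by the rank of the graph.

We have not determined the exact exponent in three cases: $\Delta$ on general graphs of even rank, $\Delta^{\rm loc}$ on general graphs of odd rank, and $\Delta^{\rm open}$ on graphs with no linked ladder of length $r$. Abandonment is also outside our analysis.

## Appendix A. Proofs

The main results are proved in order. The auxiliary Propositions 2–7 are proved in Section A.1.

### Proof of Theorem 1: Upper Bounds

We use a framework that also covers Theorems 2 and 3.

**Step 1: Comparisons.** By the triangle inequality, we may perturb either the customers or the epochs alone. Call the arrivals on the perturbed side *movers* and the others *targets*.

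The FCFS matching can also be generated by letting the customers, in order, pick their earliest feasible unused epochs. Indeed, under both procedures, every feasible pair that is not matched together has a member with an earlier partner. This property determines the matching, by induction on the customers.

A *comparison* consists of a finite line of targets and a finite set of movers. Each mover has a time in system 1 and a time in system 2, and times within a system are distinct. In each system, each mover takes, at its time, the foremost compatible target that is *free* (not yet taken) and *available*, if there is one. There are three regimes.

- **(C)** Closed inputs, either side perturbed. Targets are always available.
- **(S)** Open inputs, supply perturbed. A target is available from its arrival onward.
- **(D)** Open inputs, demand perturbed. A target is an epoch and is available up to its time.

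A mover *straddles* $t$ if exactly one of its two times is at most $t$. We only consider comparisons in which no time is straddled by more than $\varepsilon$ movers. A comparison is *local* if the movers' time intervals satisfy the condition of Section 3.1.

Fix two inputs and a time $T$. Keep the targets that arrive by $T$. Identify the $k$th movers of each kind in the two inputs, and keep those with at least one time at most $T$. If a mover lacks its second time, supply one later than $T$ and all existing times. This gives a comparison with at most $2n$ movers, which is local if the inputs are. Its matchings equal the true matchings at time $T$, apart from at most $\varepsilon$ additional edges in total.

A *chain* is a path component, with at least one edge, of the symmetric difference of the two matchings. The ends of chains are exactly the vertices matched in only one system. Hence
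$$\|D(T)-D'(T)\|_1\le\varepsilon+2\,\#\{\text{chains with a customer as an end}\}.\tag{2}$$

**Step 2: Properties of chains.** The *length* of a chain is its number of movers. Its *birth* is the least time of any of its movers. At most two chains are born at any one time.

A chain is *full* if both its ends are targets. It then has an even number of edges, so one end is taken only in system 1 and the other only in system 2. Given a horizon $H$ later than all mover times, a chain is *live* if one of its ends is a target available at $H$.

Two operations turn a comparison into another one, preserving the regime and locality.

- *Restriction* deletes all vertices outside a given collection of chains.
- *Truncation* at a time $t$ that no mover straddles deletes the movers with times after $t$.

In both cases the new matchings are the restrictions of the old ones. For truncation this is immediate. For restriction it follows by induction on time, because no matching edge joins a retained vertex to a deleted one.

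Suppose that a chain is born before $t\le H$, that none of its movers straddles $t$, and that $t$ is not a mover time. Restriction followed by truncation leaves one or more chains, called its *pieces*. We use three facts.

- **(F1)** The pieces of a full chain are full, because each retained mover keeps both its edges.
- **(F2)** If a mover is deleted, some piece ends at a target that is matched to a deleted mover in the other system. That target is available between the two times at which it is taken. Hence a live chain always has a piece that is live with horizon $t$.
- **(F3)** The targets of a chain are free in both systems before its birth. If such a target is ahead of a target $\nu$, it is available at any time before the birth at which $\nu$ is available.

For (F3) in regime (D), note that each target of a chain is taken at or after the birth, so it has not expired earlier.

**Step 3: Counting short chains.** Fix $\varepsilon$ and $\ell\ge1$. Consider comparisons on graphs, not necessarily connected, of rank at most $r$ and with at most $m$ mover kinds. Let $F(r,m)$ be the supremum of the number of full chains of length at most $\ell$ in regime (C). Let $F^{\rm loc}(r,m)$ be the same supremum over local comparisons. Let $L(r,m)$ be the supremum of the number of live chains of length at most $\ell$ in regimes (S) and (D).

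**Proposition 2.** *For $r,m\ge2$,*
$$F(r,m)\lesssim\ell\big(\varepsilon+F(r-2,m-2)\big),$$
*and the same inequality holds for $F^{\rm loc}$. For $r\ge2$, we have $L(r,m)\lesssim\ell\big(\varepsilon+L(r-1,m)\big)$.*

**Proposition 3.**

(i) *$F(r,m)=0$ if $r\le1$ or $m\le1$.*

(ii) *$F(r,2)\le2\varepsilon$.*

(iii) *$F^{\rm loc}(r,m)\le2\varepsilon$ if $r\le2$ or $m\le3$.*

(iv) *$L(1,m)\le2\varepsilon$.*

**Proposition 4.** *The number of chains of length at most $\ell$ with a mover as an end is $\lesssim\varepsilon+F(r,m)$ in regime (C), with $F^{\rm loc}$ in place of $F$ for local comparisons. In regime (D) it is $\lesssim\varepsilon+L(r,m)$.*

Iterating Proposition 2 down to Proposition 3(i), (iii), and (iv) gives
$$F(r,m)\lesssim\varepsilon\ell^{\lfloor r/2\rfloor},\qquad F^{\rm loc}(r,m)\lesssim\varepsilon\ell^{\lceil r/2\rceil-1},\qquad L(r,m)\lesssim\varepsilon\ell^{r-1}.\tag{3}$$
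By Proposition 4, the first two bounds apply to all chains of length at most $\ell$ in regime (C).

**Step 4: Counting all chains.** Let $N\ge1$ be the number of chains counted in (2). Suppose that, for every $\ell\ge1$, the number of these with length at most $\ell$ is $\lesssim\varepsilon\ell^{h-1}$. The chains are disjoint and contain at most $2n$ movers, so at least half of them have length at most $4n/N$. Thus $N\lesssim\varepsilon(n/N)^{h-1}$, that is, $N\lesssim\omega_h$. Together with (2) and (3), this proves both upper bounds. ∎

### Proof of Theorem 1: Lower Bounds

**Step 1: Programs.** A *program* is a sequence of steps, each of which appends customers to the lines of both systems or gives epochs to one or both systems. Shared epochs occur at the same time in both systems. The *size* of a program is its number of customers and epochs. We require that no epoch is lost. The outcome is then unchanged if all customers are appended at the start, so a program defines two closed inputs.

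We use states in which no class has customers waiting in both systems. We describe such a state by $z\in\mathbb Z^K$, the queue lengths in system 1 minus those in system 2. A program that leads from $0$ to $z$ has $E\ge\|z\|_1$. The following operations work regardless of the order of the waiting customers.

**Proposition 5.** *Let $(i_1,j_1),\dots,(i_p,j_p)$ be a ladder whose classes contain the support of $z$, and write $z_a$ for $z_{i_a}$.*

(i) *Injection. If $z_a\ge0$, one can add $q$ to $z_a$, giving system 2 $q$ extra epochs of $j_a$. If $z_a\le0$, one can subtract $q$, giving the extra epochs to system 1. The size is $O(\|z\|_1+q)$.*

(ii) *Transfer. If $j_a\sim i_{a+1}$ and $z_az_{a+1}\ge0$, one can replace $(z_a,z_{a+1})$ by either $(z_a+z_{a+1},0)$ or $(0,z_a+z_{a+1})$. The size is $O(\|z\|_1)$.*

(iii) *Nesting. Let a program $P$ lead from $0$ to $z'$ using classes outside the ladder. Suppose that, for some $0\le a\le p$, its servers are incompatible with $i_1,\dots,i_a$ and its classes are incompatible with $j_{a+1},\dots,j_p$. Then one can pass from $z$ to $z+z'$ with size $\operatorname{size}(P)+O(\|z\|_1)$.*

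*All epochs are shared, except the extra epochs in (i) and the unshared epochs of $P$ in (iii).*

Call a ladder *connected* if its vertices induce a connected subgraph.

**Proposition 6.** *A connected graph of rank $r$ has a connected ladder of length $r$.*

Partially order the rungs of a ladder by the transitive closure of the relation that puts $a$ below $b$ when $a\ne b$ and $j_a\sim i_b$. Every linear extension of this order is again a ladder. If $b$ covers $a$, then $j_a\sim i_b$, and some linear extension places the two consecutively. Transfers are therefore possible along every edge of the Hasse diagram $\mathcal H$.

This diagram is connected exactly when the ladder is. Deleting an *extreme* rung, meaning a minimal or maximal one, leaves the rest of the diagram unchanged.

**Proposition 7.** *Let $\mathcal H$ be connected. If it has at least two vertices, it has an extreme vertex whose deletion leaves it connected. If it has at least three, there are an extreme vertex $u$ of $\mathcal H$ and an extreme vertex $w$ of $\mathcal H-u$ such that $\mathcal H-u$, $\mathcal H-w$, and $\mathcal H-u-w$ are connected.*

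**Step 2: Amplifiers.** A *$k$-stage amplifier* is a family of programs indexed by positive integers $q$ and $\rho$. Each program has size $\lesssim q\rho^{k+1}$, leads from $0$ to $q\rho^k(e_u-e_w)$ for two fixed classes $u\ne w$, and gives both systems equally many epochs of each server in total. The amplifier is of *count type* if its inputs satisfy $d\le q$, and of *local type* if they are $2q$-local. Because the totals agree, both properties survive repetition and the insertion of shared epochs between repetitions. We identify rungs with their classes.

We claim that a connected ladder with $2k+1\ge3$ rungs has a $k$-stage amplifier of count type, and that one with $2k+2\ge2$ rungs has a $k$-stage amplifier of local type.

*Two rungs.* Here $j_1\sim i_2$. Append $i_2^qi_1^qi_2^q$. Give system 1 the epochs $j_2^qj_1^q$, and give system 2 the epochs $j_1^qj_2^q$. The result is $q(e_{i_2}-e_{i_1})$.

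*Three rungs.* Take $u,w$ from Proposition 7. Both are adjacent in $\mathcal H$ to the third rung $v$. Repeat the following $\rho$ times: inject $q$ at $v$, transfer it to $u$, inject $-q$ at $v$, and transfer it to $w$. This gives $q\rho(e_u-e_w)$ with size $O(q\rho^2)$ and $d\le q$.

*Induction.* Take $u,w$ from Proposition 7, and suppose that the other rungs have a $k$-stage amplifier. Those rungs are consecutive in some linear extension, so the amplifier can be nested in any state supported on $\{u,w\}$. It deposits $q\rho^k$ and $-q\rho^k$ at two rungs.

Choose a shortest path in $\mathcal H-w$ from $u$ to this pair of rungs. It meets only one of the two. By exchanging the systems within the amplifier if necessary, we may assume that this rung receives the positive deposit. Transfer that deposit along the path to $u$. Then transfer the negative deposit to $w$ along a path in $\mathcal H-u$.

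Repeat this $\rho$ times. The state always has norm at most $2q\rho^{k+1}$, so each repetition has size $\lesssim q\rho^{k+1}$. The final state is $q\rho^{k+1}(e_u-e_w)$. This is a $(k+1)$-stage amplifier of the same type, and the claim follows.

**Step 3: Parameters.** We always have $\Delta\ge\Delta^{\rm loc}\ge q:=\lfloor\varepsilon/2\rfloor$. To see this, take $q$ customers of one class and $q$ epochs of a compatible server, with all epochs earlier in one input than in the other.

Given a $k$-stage amplifier of size at most $Cq\rho^{k+1}$, set $\rho=\lfloor(n/(Cq))^{1/(k+1)}\rfloor$. If $\rho\ge1$, then $E\ge q\rho^k\gtrsim\omega_{k+1}$. If $\rho=0$, the bound $q$ is already of this order.

By Propositions 6 and 7, $G$ has connected ladders with $2\lceil r/2\rceil-1$ rungs and with $2\lfloor r/2\rfloor$ rungs. These give the two lower bounds; the case of one rung requires only the bound $q$. ∎

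### Proof of Proposition 1

Number the servers $s_0,\dots,s_r$ so that class $i$ is compatible with $s_{i-1}$ and $s_i$. The ladder $(1,s_1),\dots,(r,s_r)$ shows that the rank is $r$, and Theorem 1 gives the upper bound.

We construct an $(r/2)$-stage amplifier of count type that ends at classes $1$ and $r$. For $r=2$, use $\rho$ rounds of Example 1, with every arrival repeated $q$ times.

For $r\ge4$, take the amplifier on classes $2,\dots,r-1$ and servers $s_1,\dots,s_{r-1}$. Nest it using the ladder $(1,s_0),(r,s_r)$ and $a=0$. Then use the ladder $(1,s_1),\dots,(r,s_r)$ to transfer its deposits from $2$ to $1$ and from $r-1$ to $r$. Repeat $\rho$ times, and choose the parameters as above. ∎

### Proof of Theorem 2

Iterating Proposition 2 in $m$, down to Proposition 3(i)–(iii), gives for $m\ge2$
$$F(m,m)\lesssim\varepsilon\ell^{\lceil m/2\rceil-1},\qquad F^{\rm loc}(m,m)\lesssim\varepsilon\ell^{\lfloor m/2\rfloor-1}.$$
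In a triangular graph, $m=r$ whichever side is perturbed. Proposition 4 and Step 4 of the upper-bound proof now give upper bounds that match the lower bounds of Theorem 1. ∎

### Proof of Theorem 3

In regime (S), every chain with a customer as an end is live. In regime (D), such a chain has a mover as an end, so Proposition 4 applies. In both cases, (3) and Step 4 give $\Delta^{\rm open}\lesssim\omega_r$.

The lower bound for $r=1$ is the bound $\lfloor\varepsilon/2\rfloor$ above. Let $r\ge2$, and take a linked ladder of length $r$. Each suffix $\{a,\dots,r\}$ is connected. We now execute programs in real time and allow lost epochs. For $a=r-1,\dots,1$, we construct a program $P_a$ on this suffix that leads from $0$ to $q\rho^{r-a}e_{i_a}$. It has size $\lesssim q\rho^{r-a+1}$, equal epoch totals for each server, and $d\le q$.

For $P_{r-1}$, repeat the following $\rho$ times. Inject $q$ at rung $r$ and transfer it to rung $r-1$. Then give system 1 alone $q$ epochs of $j_r$. These epochs are lost, because $j_r\not\sim i_{r-1}$, and they restore equal totals.

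For $P_a$ with $a<r-1$, repeat the following $\rho$ times. Run $P_{a+1}$, whose servers cannot serve the customers waiting at rung $a$. Then transfer its deposit to rung $a$ along the Hasse diagram of the suffix.

The program $P_1$ has size $\lesssim q\rho^r$ and error at least $q\rho^{r-1}$. Choosing the parameters as before gives $\Delta^{\rm open}\gtrsim\omega_r$. ∎

### Proof of Corollary 1

A complete bipartite graph has rank 1. Any other connected bipartite graph contains an induced path on four vertices, which is the hierarchy with two tiers. Inputs that use only these four kinds give $\Delta^{\rm open}\gtrsim\sqrt{\varepsilon n}$. ∎

### Proof of Corollary 2

Let $x$ and $x'$ have at most $Bs$ and $Bs'$ arrivals. Replace each arrival of $x$ by $s'$ copies, and each arrival of $x'$ by $s$ copies. Place the copies in a short interval after the original time, with customers before epochs.

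Outside these intervals, the new outputs are $s'D$ and $sD'$. The new inputs have at most $Bss'$ arrivals and distance at most $ss'\|x/s-x'/s'\|+2(s+s')$. The bound of Theorem 3, which holds trivially when $\varepsilon>n$, gives
$$\|D/s-D'/s'\|\lesssim B^{1-1/r}\big(\|x/s-x'/s'\|+1/s+1/s'\big)^{1/r}.$$
Rounding $s'\bar x$ down and breaking ties gives inputs whose rescalings converge to $\bar x$. By the last inequality, their rescaled outputs form a Cauchy sequence. Define $\Phi(\bar x)$ as its limit, and let $s'\to\infty$. ∎

### Proof of Theorem 4

Write $\mu(S)=\sum_{j\in S}\mu_j$, and set $R=\sum_j\mu_j/\mu_{\min}$ and $\gamma=4\delta+(b+2)/\mu_{\min}$. Scan the customers in the order of system 1. Let $z_j$ be the number of scanned customers served by $j$ in system 1 minus the corresponding number in system 2. Thus $\sum_jz_j=0$.

For the next customer $\nu$, let $U_j^s$ be the number of epochs of $j$ used in system $s$ by customers ahead of $\nu$ in that system. These are the first $U_j^s$ epochs of $j$, and $\sum_j|U_j^1-U_j^2-z_j|\le b$. If $\nu$ uses $j$ in system 1 and $k\ne j$ in system 2, then
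$$\frac{U_j^1+1}{\mu_j}\le\frac{U_k^1+1}{\mu_k}+2\delta,\qquad\frac{U_k^2+1}{\mu_k}\le\frac{U_j^2+1}{\mu_j}+2\delta.$$
Add these inequalities. After $z_j$ has increased by one and $z_k$ has decreased by one, we obtain
$$z_j/\mu_j-z_k/\mu_k\le\gamma.\tag{4}$$

We claim that $z(S):=\sum_{j\in S}z_j\le\lambda\,\mu(S)\mu(S^c)$ for every set $S$ at all times, where $\lambda=\gamma/(2\mu_{\min})$. At a first violation, $j\in S$ and $k\notin S$. The sums over $S\setminus\{j\}$ and $S\cup\{k\}$ have not changed, so they satisfy the claim. Subtracting gives
$$\frac{z_j}{\mu_j}>\lambda\big(\mu(S^c)-\mu(S)+\mu_j\big),\qquad\frac{z_k}{\mu_k}<\lambda\big(\mu(S^c)-\mu(S)-\mu_k\big).$$
Since $\lambda(\mu_j+\mu_k)\ge\gamma$, this contradicts (4).

Applying the claim to singletons and their complements gives $|z_j|/\mu_j\le\gamma(R-1)/2$. If $\nu$ uses $j$ in system 1, then in system 2 it is served no later than epoch $U_j^2+1$ of $j$. Its wait thus increases by at most $2\delta+(|z_j|+b)/\mu_j\le\gamma R$. Exchanging the systems completes the proof. ∎

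### A.1. Proofs of Auxiliary Results

A *defect* on a time interval is a target that, throughout the interval, is available, already taken in one system, and free in the other. Its *owner* is the kind of the mover that took it. In Propositions 2–4, we write rungs as (target kind, mover kind), which is harmless because rank is symmetric.

We use one observation repeatedly. In regime (C), two defects taken in different systems, listed in line order with their owners, form a ladder of length two. Indeed, the mover that took the rear defect passed over the front one while it was free.

**Proof of Proposition 2.** Put $p=2$ when counting full chains and $p=1$ when counting live chains. Let $N>2\varepsilon$ be the number of chains counted.

*Step 1: One chain supplies defects for many others.* Take the $2\varepsilon$ earliest-born chains. The birth of any other chain is straddled by movers from at most $\varepsilon$ of them. By averaging, there are one early chain $\pi$ and at least $(N-2\varepsilon)/2$ other chains, born no earlier than $\pi$, whose births no mover of $\pi$ straddles.

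The times of the movers of $\pi$ cut the period from its birth to $H$ into at most $2\ell$ open intervals. At most $4\ell$ chains are born at the cut points. Let $I$ be an interval containing one of the births just selected. Then no mover of $\pi$ straddles any point of $I$. By (F1) or (F2), $\pi$ supplies $p$ defects on $I$, taken in different systems if $p=2$.

It suffices to show that the number of counted chains born in $I$ is $\lesssim\varepsilon+F(r-2,m-2)$, or the analogous expression with $F^{\rm loc}(r-2,m-2)$ or $L(r-1,m)$.

*Step 2: The defects separate the line.* For each defect $\nu$ and mover kind $j$, consider the first time in $I$, if any, at which a $j$-mover in either system fails to take a target ahead of $\nu$. We say that $j$ *passes* $\nu$ at that time. By (F3), a chain born later has no $j$-compatible target ahead of $\nu$.

The passing times cut $I$ into at most $2m+1$ open subintervals, and at most $4m$ chains are born at these times. Fix a subinterval $J$, and choose $t\in J$ later than all mover times in $J$. Of the counted chains born in $J$, discard the at most $\varepsilon$ that have a mover straddling $t$. Restrict to the others, truncate at $t$, and keep one full or live piece of each.

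A mover on these pieces has both its times in $J$. If its kind has already passed $\nu$, it has no partner ahead of $\nu$. Otherwise it takes a target ahead of $\nu$ in both systems. By (F3), $\nu$ itself lies on no piece. Since pieces are connected, each has all its targets ahead of $\nu$ or all behind $\nu$. The defects thus divide the pieces into at most three groups.

*Step 3: Each group has smaller rank.* Let $G'$ be the subgraph induced by the kinds occurring in one group.

- If the group lies ahead of $\nu$, its targets were free and available when $\nu$ was taken, by (F3). They are therefore incompatible with the owner of $\nu$.
- If the group lies behind $\nu$, its movers passed over $\nu$ in the system where $\nu$ is free. They are therefore incompatible with $\nu$.

Hence every ladder of $G'$ extends by $p$ rungs: put the defects ahead of the group, with their owners, before it, and the other defects after it. So $G'$ has rank at most $r-p$.

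The same two statements show that no owner is a mover kind of $G'$. For $p=2$ the owners are distinct, so $G'$ has at most $m-2$ mover kinds. Restricting to the group gives a comparison on $G'$ whose chains have length at most $\ell$. Summing over groups and subintervals gives the required bound. ∎

**Proof of Proposition 3.** In each part, first restrict to the chains being counted.

(i) The two ends of a full chain and their owners form a ladder of length two.

(ii) Add many movers of both kinds at common later times, so that neither kind runs out. Generate the matchings by letting the targets choose in line order. Let $U_j^s$ count the $j$-movers used so far in system $s$. Every target is matched in both systems, so
$$y:=U_1^1-U_1^2=U_2^2-U_2^1.$$

We claim that $|y|\le\varepsilon$ throughout. The value of $y$ increases only when a target compatible with both kinds chooses kind 1 in system 1 and kind 2 in system 2. Suppose that $y=\varepsilon$ and that such a target chooses a mover of kind 1, with time $t$, in system 1.

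By time $t$, system 1 has $U_1^1+1$ movers of kind 1 and at most $U_2^1$ of kind 2. By the same time, system 2 therefore has at least $U_1^1+1-\varepsilon=U_1^2+1$ movers of kind 1 and at most $U_2^1+\varepsilon=U_2^2$ of kind 2. So the target chooses kind 1 there as well. The case $y=-\varepsilon$ is symmetric, and the claim follows.

Each original chain has an end that chooses an original mover, say of kind $j$, in system 1, but no original mover in system 2. At its turn, system 2 has used all original $j$-movers. By the claim, its partner in system 1 is among the last $\varepsilon$ original $j$-movers. There are thus at most $2\varepsilon$ chains.

(iii) Extend the line with enough targets of each occurring kind that all movers are matched in any order. The two matchings do not change. For any two orders of the movers, the number of chains is now half the size of the symmetric difference of the sets of taken targets. This quantity satisfies the triangle inequality.

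By locality, the two given orders differ by a permutation that moves each element at most $\varepsilon$ places. Such a permutation is a product of at most $2\varepsilon-1$ permutations, each consisting of disjoint adjacent transpositions (Panova 2012, Corollary 2). It suffices to show that one such factor produces at most one chain.

Use positions as times, and call a transposed pair or a fixed position a *block*. Suppose that a chain $\kappa$ is born in some block and another chain $\pi$ is born in that block or earlier. Truncating after the block leaves a full piece of $\kappa$. By (i), this piece has movers of two different kinds $u$ and $v$, and these fill the block. Hence $\pi$ was born earlier, and it supplies two defects, taken in different systems, that last through the block.

By (F3), no target of $\kappa$ ahead of a defect is compatible with that defect's owner. If the owner were $u$ or $v$, then in the system where the defect is free, the corresponding mover would take the defect or a compatible target ahead of it. Both are impossible, so $m\ge4$.

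Let $\xi$ be the foremost partner of the $u$-mover. A defect ahead of $\xi$ is incompatible with $u$, and the owner of a defect behind $\xi$ is incompatible with $\xi$. Thus $(\xi,u)$ extends the ladder of the two defects, and $r\ge3$. Having both $m\ge4$ and $r\ge3$ contradicts the hypothesis.

(iv) A graph of rank one without isolated vertices is complete bipartite. Each system is then a single FCFS queue, whose length $Q$ is the one-dimensional reflection of customer arrivals minus epochs. The two net inputs differ by at most $\varepsilon$, so the queue lengths differ by at most $2\varepsilon$.

In regime (S), the taken targets form an initial segment of the line. Its length is the number of customer arrivals by $H$ minus $Q(H)$. In regime (D), the taken targets available at $H$ form an initial segment of those available at $H$. Its length is the smaller of $Q(H-)$ and the number available. In either case, at most $2\varepsilon$ targets available at $H$ are taken in only one system. ∎

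**Proof of Proposition 4.** Let $\theta_j$ be the first time, if any, at which a $j$-mover takes nothing in one of the systems. In regimes (C) and (D), all targets of a chain are free and available before its birth. A chain born after $\theta_j$ therefore has no $j$-compatible target, and so no $j$-mover. In particular, a chain that ends at a $j$-mover is born no later than $\theta_j$.

Group these chains by the first time $\theta\in\{\theta_j\}$ at or after their birth. There are at most $m$ groups. For one group, choose $t<\theta$ later than all mover times before $\theta$. Discard the at most $\varepsilon+2$ chains that are born at $\theta$ or have a mover straddling $t$. Restrict to the others and truncate at $t$.

Every retained mover is matched in both systems. Otherwise its kind $j$ would have $\theta_j<\theta$, so $\theta_j$ would precede the birth of its chain, which we have excluded. Hence all pieces are full, and each chain has lost the mover at its end. By (F2), each chain also has a piece that is live with horizon $t$. The bounds follow. ∎

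**Proof of Proposition 5.** Consider the following *sweep*. Append the fresh blocks $i_1^{|z_1|}\cdots i_p^{|z_p|}$, and give both systems the epochs $j_p^{|z_p|}\cdots j_1^{|z_1|}$.

When the turn of $j_a$ comes, the old customers of later rungs are gone, and all customers of earlier rungs are incompatible with $j_a$. Thus $j_a$ serves exactly the old $i_a$-customers in the system that holds them, and exactly the fresh $i_a$-block in the other system. The sweep preserves $z$ and leaves only fresh customers. Each operation modifies this sweep.

(i) Lengthen the fresh $i_a$-block by $q$, and give $q$ more epochs of $j_a$, at its turn, to the stated system. That system holds no old $i_a$-customers and serves the entire fresh block.

(ii) To move to rung $a+1$, replace the fresh $i_a$-customers by $i_{a+1}$-customers. To move to rung $a$, replace the fresh $i_{a+1}$-customers by $i_a$-customers and the epochs of $j_{a+1}$ by epochs of $j_a$. In both cases, one system serves exactly the old customers of the two rungs, and the other serves exactly the merged fresh block.

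(iii) Append all customers of $P$, followed by the fresh blocks of rungs $a+1,\dots,p$. Give both systems the sweep epochs of these rungs, which skip the customers of $P$. Now give the epochs of $P$. They cannot serve the old customers of rungs $1,\dots,a$. Each finds a customer of $P$ before reaching the fresh blocks, because $P$ loses no epoch. So $P$ runs as it would alone. ∎

**Proof of Proposition 6.** A set of vertices can be arranged as a ladder exactly when it induces a unique perfect matching. Indeed, given a perfect matching, draw an arc from one pair to another when the server of the first is compatible with the class of the second. The matching is unique exactly when this digraph is acyclic, and a topological order is then a ladder.

Let $X$ be the vertex set of a ladder of length $r$, and let $x\notin X$. We show that $x$ can be exchanged into $X$ so as to merge all components of $G[X]$ adjacent to it, leaving the other components unchanged. By symmetry, assume that $x$ is a server. It has a neighbor in $X$, since otherwise the ladder could be extended.

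Let $C$ be the component of $x$ in $G[X\cup\{x\}]$. Direct the rungs from class to server and all other edges from server to class. Directed paths then move forward along the ladder. For a server $y\in C\setminus\{x\}$, the perfect matchings of $C-y$ correspond bijectively to the directed paths from $x$ to $y$. Call $y$ *good* if there is exactly one such path. The partner of the earliest neighbor of $x$ in the ladder is good.

Suppose that $y$ is good and that $C-y$ has a component $Z$ not containing $x$. The partner of $y$ lies in the component of $x$, so $y$ has an out-neighbor in $Z$. Take the earliest such neighbor $i$, and let $y'\in Z$ be its partner. Every directed path from $x$ to $y'$ passes through $y$ and must then go directly to $i$. Hence $y'$ is good.

Since $C-Z$ is connected and contains $x$, every component of $C-y'$ that avoids $x$ is a proper subset of $Z$. Repeating the argument yields a good $y$ for which $C-y$ is connected. Replacing $y$ by $x$ is the required exchange.

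Now choose $X$ so that $G[X]$ has as few components as possible. By the exchange, every vertex outside $X$ is adjacent to exactly one component. Assign it to that component, and assign each vertex of $X$ to its own.

If there were several components, the connectivity of $G$ would give an edge $xx'$ whose ends are assigned to different ones. Both ends lie outside $X$. Exchanging $x$ into $X$ preserves the number of components and makes $x'$ adjacent to two of them. Exchanging $x'$ then lowers the number, a contradiction. ∎

**Proof of Proposition 7.** Orient $\mathcal H$ upward, and decompose it into blocks (maximal 2-connected subgraphs and bridges). An end block contains at most one cut vertex of $\mathcal H$. Being acyclically oriented, it has a source and a different sink. One of these is not a cut vertex. All neighbors of that vertex lie in the block, so it is extreme in $\mathcal H$. This proves the first statement.

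For the second, if $\mathcal H$ has several blocks, choose $u$ and $w$ in this way from two different end blocks. Otherwise $\mathcal H$ is 2-connected. In that case, apply the first statement to $\mathcal H$ to get $u$, and to $\mathcal H-u$ to get $w$. Then $\mathcal H-w$ is connected by 2-connectivity. ∎
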